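\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\gossip}{$\mathcal{GOSSIP}$}
\newcommand{\prot}{\mathcal{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\textbf{Fair Leader Election against Centralized Coalitions:\\ Nearly Tight Bounds in the \gossip\ Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{resilient fair leader election}, $n$ rational agents must agree on one of them, chosen uniformly at random. No coalition that leaves at least $h$ agents honest should be able to make any leader more likely. One round of all-to-all communication solves the problem for every $h\ge1$.

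We determine its cost, up to polylogarithmic factors, in the \gossip\ model, where each agent places one call per round. The network is complete, synchronous and fault-free, the messages of a step are simultaneous, and the permitted error is $n^{-c}$ for a constant $c\ge2$. Coalitions are static, computationally unbounded and \emph{centralized}: their members pool their knowledge between steps and are not bound by the one-call limit.

There are two thresholds. If $h\le\sqrt n/20$, no protocol exists, whatever its number of rounds and message size. From $h=\Theta(\sqrt n\log n)$ up to $h=n^{2/3}$, the optimal number of rounds is $\widetilde\Theta(n^{4/3}/h^2)$. For $h\ge n^{2/3}$, $O(\log^3n)$ rounds suffice. Our protocol uses messages of $O(\log n)$ bits. The impossibility follows from a bound for all synchronous protocols: resilience requires $\Omega(n^2/h^2)$ messages \emph{in a single step}. Against centralized coalitions of size $n-1$, a constant fraction of the all-to-all exchange is therefore unavoidable.
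\end{abstract}

\section{Introduction}

When the nodes of a distributed system are \emph{rational agents}, a protocol has to solve its task and also give nobody a reason to depart from it. A basic test case is \emph{fair leader election}. Every agent should win with probability $1/n$. The agents care about who wins, and none of them prefers a failure of the protocol to a leader. A protocol is a \emph{$t$-strong equilibrium} if no coalition of at most $t$ agents has a deviation that benefits all its members. It is a \emph{$t$-resilient equilibrium} if no such deviation benefits even one member \cite{ADGH06}.

In a synchronous complete network, Abraham, Dolev and Halpern \cite{ADH13} obtain an $(n-1)$-resilient equilibrium. Every agent sends a random number to all the others at the same time, and the sum modulo $n$ names the leader. Later protocols for rational consensus \cite{AGFS14,HV16} also have every agent address everybody else. Simultaneity is essential: when agents speak in turns, or asynchronously, half of them can bias the result \cite{Saks89,ADH13}. Yifrach and Mansour \cite{YM18} study asynchronous rings and other fixed topologies. They also show that equilibrium for all preferences amounts to the absence of bias.

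Clementi, Gual\`a, Proietti and Scornavacca \cite{CGPS17} asked whether equilibria can be reached without all-to-all operations. They work in the \gossip\ model, in which every agent performs one push or pull per round. For fair consensus, of which fair leader election is a special case, they give an $O(\log n)$-round protocol that tolerates permanent faults. With high probability it is a $t$-strong equilibrium for $t=o(n/\log n)$. Their work leaves open how much of the guarantee of \cite{ADH13} survives under sparse communication, and whether anything must be lost at all.

Large coalitions have also been studied with cryptographic tools. Chung et al.\ \cite{CCWS21} elect a leader fairly over a broadcast channel. Bartusek et al.\ \cite{BBKMP24} consider secure computation with abort on point-to-point links with $h$ honest parties, and obtain nearly matching communication bounds of order $n^2/h$. Their lower bound does not apply to our problem, because a rational coalition gains nothing by making honest agents disagree.

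\smallskip\noindent
\textbf{Our contribution.}
We answer the question of \cite{CGPS17} for resilient leader election, up to polylogarithmic factors. We use the standard non-rushing adversary of multiparty computation, which we call a \emph{centralized coalition}. It is fixed in advance, pools the knowledge of its members between steps, and may place any number of calls. A protocol is \emph{$(t,\eps)$-resilient} if it fails with probability at most $\eps$ when all agents follow it, and no centralized coalition of at most $t$ agents can push the probability of a set of leaders more than $\eps$ above its fair value (Definition~\ref{def:res}).

\begin{theorem}\label{thm:main}
Fix $c\ge2$, let $A=50(c+3)$, and let $n$ be sufficiently large. The following holds for $(n-h,n^{-c})$-resilient \gossip\ protocols on the fault-free complete graph.
\begin{enumerate}[leftmargin=*]
\item If $1\le h\le\sqrt n/20$, there is no such protocol.
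\item If $A\sqrt n\ln n\le h\le n^{2/3}$, the optimal number of rounds is
\[
\Omega\!\left(\frac{n^{4/3}}{h^2\log^{1/3}n}\right)
\qquad\text{and}\qquad
O\!\left(\frac{n^{4/3}\log^3n}{h^2}\right).
\]
\item If $h\ge n^{2/3}$, then $O(\log^3n)$ rounds suffice.
\end{enumerate}
The upper bounds use messages of $O(\log n)$ bits. The lower bounds allow messages of any size.
\end{theorem}

So gossip withstands $n-n^{2/3}$ colluding agents in polylogarithmic time. More time extends this to about $n-\sqrt n$ agents, and no amount of time goes further.

Part 1 follows from a statement about all synchronous protocols (Theorem~\ref{thm:peak}). If $j$ wins with probability $p$ and no step carries more than $m$ messages, then some coalition of $n-h$ agents elects $j$ with probability at least $p^{O(h\sqrt m/n)}$. In particular, the quadratic exchange of \cite{ADH13} cannot be replaced by any sequence of steps with $o(n^2)$ messages each.

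The exponent in Part 2 has the same explanation in both bounds. In $R$ rounds the outcome can be released in instalments of relative size about $1/\sqrt R$. A coalition that falsifies one instalment is caught with probability about $Rh^3/n^2$. The two quantities balance at $R=n^{4/3}/h^2$.

Our setting differs from that of \cite{CGPS17} in three ways.
\begin{itemize}[leftmargin=*]
\item Our coalitions are stronger. Both lower bounds use the pooling of knowledge, and the bound on rounds also uses extra calls.
\item There are no faults. If the leader had to be uniform among the non-faulty agents, a coalition could favour one member by letting the others play dead.
\item Some agents in our protocol use polynomial memory and receive polynomially many calls in a round.
\end{itemize}

We build on several known ideas. The protocol uses the simultaneous sum of \cite{ADH13}, a self-selected committee as in \cite{BBKMP24}, gradual release \cite{LMR83}, and deterrence through the risk of detection \cite{ABDR04,AL07}. Its update rule is a discrete form of stochastic localization \cite{Eldan13}. Multiplying the cheating probabilities of different coalitions is Kitaev's idea, extended to many parties in \cite{ABDR04}. We adapt it to simultaneous messages through a variant of Finner's inequality \cite{Finner92}. The bound on rounds starts from the jumps of the outcome martingale, as in Cleve and Impagliazzo \cite{CI93}, and isolates a few agents, in the spirit of Dolev and Reischuk \cite{DR85}.

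\section{Preliminaries}\label{sec:prel}

The agents have labels in $[n]=\{1,\dots,n\}$ and know $n$. Every two of them share a private authenticated channel. They have private coins and no shared randomness. A \emph{synchronous protocol} runs for a fixed number of \emph{steps}, and all messages of a step are chosen before any is delivered. Messages come from a finite set of arbitrary size. At the end every agent outputs a label or the failure symbol $\perp$.

A \gossip\ \emph{round} consists of two steps. In the \emph{call step}, each agent may send one message to one agent of its choice. In the \emph{reply step}, each agent may answer the agents that have just called it. This covers both push and pull, and no step carries more than $n$ messages. The notation $\widetilde\Theta$ hides polylogarithmic factors in $n$, and u.a.r.\ stands for uniformly at random.

\smallskip\noindent
\textbf{Non-cooperative setting.}
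A coalition $C\subsetneq[n]$ is fixed before the execution. The remaining agents are \emph{honest} and follow the protocol. All coalitions in this paper are centralized, that is, they act as one computationally unbounded player. This player knows every message that its members received in earlier steps, and may let them call any number of agents. It sees neither the messages between honest agents nor those of the current step. The \emph{outcome} is $j$ if all honest agents output $j$, and $\perp$ otherwise. An \emph{honest execution} is one with $C=\emptyset$.

\begin{definition}\label{def:res}
A protocol is \emph{$(t,\eps)$-resilient} if the following properties hold:
\begin{itemize}[leftmargin=*]
\item An honest execution has outcome $\perp$ with probability at most $\eps$.
\item For every coalition of at most $t$ agents (possibly empty), every strategy for it, and every $L\subseteq[n]$, the outcome lies in $L$ with probability at most $|L|/n+\eps$.
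\end{itemize}
\end{definition}

This is a version for sets of the unbiasedness of \cite{YM18}. Suppose that each agent values every leader in $[0,1]$ and values failure at $-\chi\le0$. Integrating over the level sets of its utility shows that no member of a coalition gains more than $(3+\chi)\eps$. Conversely, the attacks in our lower bounds raise the winning probability of a member of the coalition. They therefore violate resilient equilibrium already for the payoffs of \cite{CGPS17}, under which each agent only wants to win.

\section{An Efficient Protocol for Resilient Leader Election}\label{sec:prot}

Fix $c\ge2$, and put $\eps=n^{-c}$ and $A=50(c+3)$. We assume $A\sqrt n\ln n\le h\le n^{2/3}$. For larger $h$, run the protocol with $\lfloor n^{2/3}\rfloor$ in place of $h$. Define
\[
q=\frac{(c+2)\ln n}{h},\qquad
g=\left\lceil\frac{An^{2/3}\sqrt{\ln n}}{h}\right\rceil,\qquad
N=\lceil16(c+1)g^2\ln n\rceil,
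\]
and let $K$ be the least prime that is at least $2qn$. Then $K\le5qn$ and $g\ge10$, and for large $n$ substitution gives
\begin{equation}\label{eq:par}
\begin{gathered}
n^{1/3}\le K\le\sqrt n,\qquad \ln^2n\le N\le K/10,\\
\frac hK\ge500(c+3)\ln n,\qquad \frac{Nh}{8K^2}\ge\frac5g .
\end{gathered}
\end{equation}
Let $\F$ be the field with $2^\ell$ elements, where $\ell=\lceil(c+3)\log_2n\rceil$, and write its elements as $\ell$-bit vectors. We encode the labels as distinct nonzero $\ell$-bit vectors, and also as distinct points of $\F_K^3$. For a label $u$ and $y\in\F$, let $\sigma_u(y)=(-1)^{\langle u,y\rangle}$.

A sequence $y_1,\dots,y_N\in\F$ defines \emph{weights} on the labels, by $w_0(u)=1/n$ and
\begin{equation}\label{eq:w}
\begin{gathered}
w_i(u)=w_{i-1}(u)\,\lambda_{i,u}(y_i),\\
\lambda_{i,u}(y)=1+\frac1g\Big(\sigma_u(y)-\sum_v w_{i-1}(v)\sigma_v(y)\Big).
\end{gathered}
\end{equation}

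\begin{algorithm}[t]
\caption{Protocol $\prot$}\label{alg}
Agent $1$ is the \emph{hub}. The elements of $\F_K$ are called \emph{seats}. An agent that \emph{aborts} keeps following the rules and outputs $\perp$. Unexpected messages are ignored, and a call to oneself is carried out locally.

\smallskip
\textbf{\textsc{Seating}.} Each agent $v$ draws $\alpha_v,\beta_v\in\F_K$ u.a.r.\ and sets $a_v(i)=\alpha_v+\beta_vi$. With probability $q$ it \emph{volunteers} and tells the hub. The hub gives the seats to $K$ distinct agents, including all volunteers; it aborts if there are more than $K$. Each agent asks the hub for its seat, if any. A volunteer without a seat aborts.

\smallskip
\textbf{\textsc{Tossing}.} For $i=1,\dots,N$:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item Each agent $v$ asks the hub who holds seat $a_v(i)$.
\item In one round, each $v$ pulls from that agent. In the reply step, the holder of each seat $s$ draws $x(i,s)\in\F$ u.a.r.\ and answers all requests with $(s,x(i,s))$. If $v$ receives a pair $(a_v(i),x)$, it \emph{records} $z_v(i)=x$. Otherwise it records $z_v(i)=0$.
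\item Each ordered pair $(a,s)$ of distinct seats has its own fixed courier among the $n\ge K^2$ agents. The courier asks the hub who holds $a$ and $s$, pulls $x(i,a)$ from the former, and pushes it to the latter.
\item The holder $b$ of seat $s$ stores this value as $\hat x_b(i,a)$, using $0$ if it is missing. It sets $\hat x_b(i,s)=x(i,s)$ and $y_i=\sum_a\hat x_b(i,a)$.
\end{enumerate}

\smallskip
\textbf{\textsc{Audit}.} Each agent $v$ draws $\zeta_v\in\F$ u.a.r.\ and forms its \emph{report} $\big(\alpha_v,\beta_v,\zeta_v,\sum_iz_v(i)\zeta_v^i\big)$. Then the following is repeated $N$ times:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item Each volunteer $b$ draws an affine map $f:\F_K^3\to\F_K$ u.a.r.\ and pushes it to the hub. We say that $b$ \emph{summons} the agents $v$ with $f(v)=0$.
\item For $\lceil\ln n\rceil$ iterations, each agent pulls from the hub the label of the next volunteer that summoned it, if any, and pushes its report there.
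\item Volunteer $b$ aborts unless every agent $v$ that it summoned has sent a report whose last entry is $\sum_i\hat x_b(i,a_v(i))\zeta_v^i$.
\end{enumerate}

\smallskip
\textbf{\textsc{Decision}.} Each seat holder computes $w_N$ by \eqref{eq:w}. It outputs the label $u$ with $w_N(u)\ge1-\eps/4$, and aborts if there is none. Every other agent asks the hub who holds seat $0$ and pulls its output from that agent.
\end{algorithm}

\noindent
\textbf{Informal description of the protocol.}
The rules are listed in Algorithm~\ref{alg}. Since one honest agent can make the protocol fail, it is enough to protect the output of one honest agent.

\noindent
- The \textsc{Seating} phase forms a committee of $K$ agents that is very likely to contain an honest volunteer.

\noindent
- In the \textsc{Tossing} phase the committee produces $N$ random sums. Its members cannot all hear each other in the same step, so each shows its value to a crowd of witnesses, and the values reach the other members later. A coalition can falsify a value on the way, but each sum moves the weights only slightly.

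\noindent
- In the \textsc{Audit} phase the volunteers compare their tables with the records of random witnesses. Every falsified sum lowers the chance of passing the audit by at least the factor that it can gain in weight.

\noindent
- In the \textsc{Decision} phase the label that has collected almost all the weight wins.

The hub is not trusted. If it withholds a seat or a summons, the volunteer concerned aborts. A question to the hub can be implemented as a push followed by a pull, so plain push and pull operations suffice.

\subsection{Analysis of the protocol in the cooperative setting}

We start with the properties of the weights.

\begin{lemma}\label{lem:w}
\begin{enumerate}[leftmargin=*]
\item Each $w_i$ is a probability vector. Each $\lambda_{i,u}(y)$ has mean $1$ for uniform $y$, and $\lambda_{i,u}(y)\le e^{5/g}\lambda_{i,u}(y')$ for all $y,y'$.
\item If $y_1,\dots,y_N$ are independent and uniform, then $\max_uw_N(u)\ge1-\eps/4$ with probability at least $1-4n^{-c-1}$.
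\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_uw_{i-1}(u)\lambda_{i,u}(y)=1$ and $|\lambda_{i,u}(y)-1|\le2/g$, and every $\sigma_u$ has mean $0$. Since $(1+2/g)/(1-2/g)\le e^{5/g}$ for $g\ge10$, Point 1 follows.

For $a,b\in[0,2]$ we have $\sqrt{ab}\le(a+b)/2-(a-b)^2/16$. For $u\ne v$ we have $\E(\sigma_u-\sigma_v)^2=2$, so $\E\sqrt{\lambda_{i,u}\lambda_{i,v}}\le1-1/(8g^2)$ given the past. Hence
\[
\E\sum_{u\ne v}\sqrt{w_N(u)w_N(v)}\le ne^{-N/(8g^2)}\le n^{-2c-1}.
\]
The sum on the left is at least $1-\sum_uw_N(u)^2\ge1-\max_uw_N(u)$. Markov's inequality gives Point 2.
\end{proof}

\begin{theorem}\label{thm:coop}
Protocol $\prot$ takes $O(n^{4/3}h^{-2}\log^3n)$ rounds and uses messages of $O(\log n)$ bits. For large $n$, an honest execution fails with probability at most $\eps$.
\end{theorem}

\begin{proof}
There are $O(N\log n)$ rounds, and each message holds a constant number of labels and field elements.

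By Chernoff's bound (Lemma~\ref{lem:cb}), there are more than $K$ volunteers with probability at most $e^{-qn/3}$. Otherwise, in one repetition of the audit, a given agent is summoned at least $d=\lceil\ln n\rceil$ times with probability at most $\binom KdK^{-d}\le1/d!$. So, except with probability $n^{-\omega(1)}$, all volunteers are seated and all reports arrive. The holders then have identical tables, which agree with all records. The sums $y_i$ are independent and uniform, and Lemma~\ref{lem:w} applies.
\end{proof}

\subsection{Analysis of the protocol in the presence of rational agents}

Fix a coalition of at most $n-h$ agents, a strategy for it, and a set $H$ of exactly $h$ honest agents. The witnesses in $H$ of seat $a$ in toss $i$ form the set
\[
H(i,a)=\{v\in H:a_v(i)=a\}.
\]
The following event depends only on the coins that $H$ uses in the \textsc{Seating} phase, so the coalition has no influence on it.

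\begin{definition}\label{def:good}
An execution is \emph{good} if all the following events hold:
\begin{enumerate}[leftmargin=*]
\item Some agent of $H$ volunteers.
\item $|H(i,a)|\le1.1\,h/K$ for all $i$ and $a$.
\item For every set of $\nu$ pairs $(i,a)$ with distinct values of $i$, the union of the sets $H(i,a)$ has at least $0.8\,\nu h/K$ elements.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:good}
An execution is good with probability $1-O(n^{-c-2})$.
\end{lemma}

\begin{proof}
Point 1 fails with probability at most $e^{-qh}=n^{-c-2}$. There are $NK\le n$ pairs $(i,a)$, so by Lemma~\ref{lem:cb} and \eqref{eq:par} Point 2 fails with probability at most $ne^{-h/(300K)}\le n^{-c-2}$.

For Point 3, fix $\nu$ pairs, where $1\le\nu\le N\le K/10$. The seats $a_v(1),\dots,a_v(N)$ are uniform and pairwise independent. Thus $v$ lies in the union with probability at least $\nu/K-\nu^2/(2K^2)\ge0.95\,\nu/K$, independently of the other agents. By Lemma~\ref{lem:cb}, the union is too small with probability at most $e^{-\nu h/(100K)}\le n^{-5(c+3)\nu}$. Now sum over $\nu$ and over the at most $n^\nu$ choices of pairs.
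\end{proof}

\begin{theorem}\label{thm:upper}
For large $n$, protocol $\prot$ is $(n-h,\eps)$-resilient.
\end{theorem}

\begin{proof}
The first property of Definition~\ref{def:res} is Theorem~\ref{thm:coop}. For the second, fix \textsc{Seating} coins of $H$ that make the execution good, and let $b$ be the first volunteer in $H$. If $b$ gets no seat, the outcome is $\perp$. So condition on the \textsc{Seating} phase and let $s$ be the seat of $b$. From now on $y_i$ and $w_i$ are the values computed by $b$.

For $a\ne s$, let $x^*(i,a)$ be a most frequent value among the records $z_v(i)$ with $v\in H(i,a)$, ties being broken by a fixed rule. Put
\[
y_i^*=x(i,s)+\sum_{a\ne s}x^*(i,a).
\]
Toss $i$ is \emph{falsified} if $y_i\ne y_i^*$. Let $\nu_i$ count the falsified tosses among the first $i$, and let $\nu=\nu_N$.

\begin{claim}\label{cl:gain}
For every label $u$, $\E[w_N(u)e^{-5\nu/g}]\le1/n$.
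\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:gain}]
The reply of $b$ carries the tag $s$, so a witness of any other seat who pulls from $b$ records $0$. All other replies are chosen in the step in which $b$ draws $x(i,s)$. Hence, given the first $i-1$ tosses, $x(i,s)$ is independent of the values $x^*(i,a)$, and $y_i^*$ is uniform. By Lemma~\ref{lem:w},
\[
w_i(u)e^{-5\nu_i/g}\le w_{i-1}(u)e^{-5\nu_{i-1}/g}\,\lambda_{i,u}(y_i^*),
\]
and the last factor has conditional mean $1$.
\end{proof}

\begin{claim}\label{cl:risk}
Given the execution up to the end of the \textsc{Tossing} phase, $b$ completes the \textsc{Audit} phase without aborting with probability at most $e^{-5\nu/g}+2n^{-c-1}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:risk}]
Let $I$ be the set of agents $v\in H$ with $z_v(i)\ne\hat x_b(i,a_v(i))$ for some $i$. For each falsified toss $i$, choose a seat $a\neq s$ with $\hat x_b(i,a)\ne x^*(i,a)$. At most half of $H(i,a)$ recorded $\hat x_b(i,a)$. By Definition~\ref{def:good},
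\[
|I|\ge(0.8-0.55)\,\nu h/K=\nu h/(4K).
\]
The report of $v\in I$ matches the table of $b$ only if $\zeta_v$ is a root of a fixed nonzero polynomial of degree at most $N$. This happens for some $v\in I$ with probability at most $nN2^{-\ell}\le n^{-c-1}$. Otherwise $b$ aborts whenever it summons an agent of $I$, whose report is then either wrong or missing.

In one repetition the agents are summoned pairwise independently, each with probability $1/K$. Inclusion--exclusion on $\min\{|I|,K\}$ members of $I$ shows that one of them is summoned with probability at least $\frac12\min\{1,|I|/K\}$. So all $N$ repetitions miss $I$ with probability at most $e^{-N/2}+e^{-\nu Nh/(8K^2)}$. The claim follows from \eqref{eq:par}.
\end{proof}

An outcome in $L$ requires that $b$ completes the audit without aborting and that $\sum_{u\in L}w_N(u)\ge1-\eps/4$. By the two claims, this has probability at most
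\[
\frac{1}{1-\eps/4}\sum_{u\in L}\E[w_N(u)e^{-5\nu/g}]+2n^{-c-1}\le\frac{|L|}n+\frac\eps2+2n^{-c-1}.
\]
Adding the probability that the execution is not good (Lemma~\ref{lem:good}) completes the proof.
\end{proof}

\section{Lower Bounds for Resilient Leader Election}

Consider a synchronous protocol with $T$ steps and fix a label $j$. Unless stated otherwise, probabilities refer to an honest execution. Let $Z$ be the indicator that all agents output $j$, and let $p=\E Z$.

The \emph{history} of an agent is the list of messages that it has sent and received, with their steps and endpoints. We may assume that each agent draws its next action, and finally its output, with fresh coins from a distribution that depends only on its history. Indeed, an agent can redraw its private state conditionally on its history, and this does not change its behaviour against any opponent \cite{Kuhn53}. The probability of a transcript is then a product with one factor per agent, depending only on the history of that agent.

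A message is \emph{internal} to a set $S$ if both its endpoints are in $S$. We use three pieces of the transcript:
\begin{itemize}[leftmargin=*]
\item $\tau_r^S$ consists of the messages of the first $r$ steps with exactly one endpoint in $S$.
\item $V_r^S$ consists of the messages of the first $r$ steps that are not internal to $S$. This is what the complement of $S$ has seen.
\item $Y_r^S$ consists of $V_{r-1}^S$ and the messages sent in step $r$ by agents outside $S$.
\end{itemize}
The product form gives the usual \emph{rectangle property}. Let $S_1,\dots,S_k$ be disjoint, and condition on the messages of the first $r$ steps that are internal to none of them. Then the internal messages and next actions (or outputs) of the different $S_i$ are independent of each other and of the next actions of the remaining agents. Their law for $S_i$ depends only on $\tau_r^{S_i}$, and it stays the same when the complement of $S_i$ deviates.

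Let $U_r^S=U_r^S(\tau_r^S)$ be the largest probability with which the complement of $S$, playing on from step $r$, makes all of $S$ output $j$. Formally, $U_T^S$ is the conditional probability of this event, and
\begin{equation}\label{eq:value}
U_{r-1}^S(\tau)=\max_y\ \E_\xi\,U_r^S(\tau,y,\xi).
\end{equation}
Here $y$ ranges over the messages that can be sent into $S$ in step $r$. The variable $\xi$ is the list of messages sent out of $S$ in that step, with its law given $\tau$. By choosing a maximizer in each step, the coalition $[n]\setminus S$ obtains the outcome $j$ with probability $U_0^S$.

\subsection{Many simultaneous messages are necessary}

\begin{theorem}\label{thm:peak}
Suppose that no step of an honest execution carries more than $m\ge1$ messages. Let $1\le h<n$ and $k=\lfloor(n-1)/h\rfloor$. Then some coalition of $n-h$ agents that contains $j$ can elect $j$ with probability at least $p^{8\sqrt m/k}$.

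In particular, for large $n$ and $\eps\le1/(2\sqrt n)$, every $(n-h,\eps)$-resilient protocol has $m>k^2/256$, and no \gossip\ protocol is $(n-h,\eps)$-resilient with $h\le\sqrt n/20$.
\end{theorem}

\begin{proof}
Partition $[n]$ into groups $S_1,\dots,S_k$ of size $h$ and one more group $S_{k+1}$ that contains $j$. Put $\theta=1/(8\sqrt m)$ and
\[
\Phi_r=\prod_{i=1}^{k+1}\big(U_r^{S_i}\big)^\theta .
\]
We show that $\E\Phi_r\le\E\Phi_{r-1}$. Condition on the messages exchanged between different groups before step $r$. Let $\xi_i$ be the list of messages that $S_i$ sends to other groups in step $r$. These lists are independent.

If some $U_{r-1}^{S_i}$ is zero, then $\Phi_r=0$ almost surely, by \eqref{eq:value}. Otherwise let $f_i=U_r^{S_i}/U_{r-1}^{S_i}$. This is a function of $\xi_i$ and of the messages sent to $S_i$, and \eqref{eq:value} gives
\[
\E\big[f_i\mid(\xi_l)_{l\ne i}\big]\le1 .
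\]
Call a group \emph{heavy} if its list has more than $\sqrt m$ messages with positive probability, and \emph{light} otherwise. By independence, all heavy groups exceed this number together with positive probability. So there are at most $\sqrt m$ of them. Lemma~\ref{lem:holder}, applied conditionally on the lists of the heavy groups, shows that
\[
F=\prod_{i\text{ light}}f_i^{1/(6\sqrt m+1)}
\]
has mean at most $1$. Now
\[
\Phi_r/\Phi_{r-1}=F^{(6\sqrt m+1)\theta}\prod_{i\text{ heavy}}f_i^\theta ,
\]
and the exponents add up to at most $(7\sqrt m+1)\theta\le1$. By H\"older's inequality the ratio has mean at most $1$, as required.

Since $\theta\le1$, the rectangle property gives $\Phi_0\ge\E\Phi_T\ge\E\prod_iU_T^{S_i}=p$. As $U_0^{S_{k+1}}\le1$, some $i\le k$ has $U_0^{S_i}\ge p^{8\sqrt m/k}$.

For the last statement, choose $j$ with $p\ge(1-\eps)/n$. If $m\le k^2/256$, the coalition elects $j$ with probability at least $\sqrt p>1/n+\eps$. In the \gossip\ model $m=n$, and $h\le\sqrt n/20$ implies $k\ge16\sqrt n$.
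\end{proof}

The proof only needs the maximum in \eqref{eq:value} to include the honest moves. So this attack can be carried out within the one-call limit.

\subsection{Many rounds are necessary}

The next proof describes a coalition that waits for a step that goes badly for $j$ and then undoes it. The coalition presents a different past to most honest agents. It isolates the few whose histories contradict that past, and steers each of them to $j$ separately. The risk is that one of those few is in contact with another honest agent.

\begin{theorem}\label{thm:rounds}
Let $\eps\le n^{-2}$ and $h\le n^{2/3}$. Every $(n-h,\eps)$-resilient \gossip\ protocol takes $R=\Omega\big(n^{4/3}h^{-2}\log^{-1/3}n\big)$ rounds.
\end{theorem}

\begin{proof}
Here $T=2R$. By Theorem~\ref{thm:peak} we have $h>\sqrt n/20$, and we may assume $R\le n^{4/3}/h^2$. Choose $j$ with $p\ge(1-\eps)/n$; note that $p\le1/n+\eps$. We need some definitions.

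\begin{itemize}[leftmargin=*]
\item $W$ is a fixed set of $h$ agents that does not contain $j$. The letters $S$ and $B$ denote disjoint sets of $h$ agents that avoid $W\cup\{j\}$. By resilience, $U_0^W,U_0^S,U_0^B\le p+2\eps$.
\item $X_r=\E[Z\mid\tau_r^W]$ and $\Delta_r=X_r-X_{r-1}$. The martingale $X_r$ does not depend on $S$ or $B$.
\item For a set $Q$, we write $v\sim Q$ if $v$ exchanges a message with another agent of $Q$ at some point of the execution.
\item $\delta=2h/n$, and $\E_{S,B}$ is the average over a uniformly random pair $(S,B)$. Any given agent lies in $S$ with probability at most $\delta$. Given $S$, it lies in $B$ with probability at most $\delta$.
\end{itemize}
At most $2Rn$ ordered pairs of agents exchange a message. Hence, for every fixed honest execution,
\begin{equation}\label{eq:count}
\E_{S,B}\,\big|\{v\in S:v\sim S\cup B\}\big|\le4Rn\delta^2 .
\end{equation}
All constants hidden in $O(\cdot)$ below are absolute. The first claim says that all the coalitions under consideration hold almost the same estimate of $Z$, and that none can foresee its next change. It applies equally to $B$.

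\begin{claim}\label{cl:same}
For all $r$ and $S$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\E\big|U_r^S-\E[Z\mid V_r^S]\big|=O(\eps)$ and $\E|U_r^S-X_r|=O(\eps)$;
\item $\E\big|\E[\Delta_r\mid Y_r^S]\big|=O(\eps)$;
\item $\E X_T^2\ge p-O(\eps)$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:same}]
By \eqref{eq:value}, $\E[U_r^S\mid Y_r^S]\le U_{r-1}^S$. Also $U_T^S\ge\E[Z\mid V_T^S]$. Therefore
\[
U_r^S\ge\E[Z\mid V_r^S]\qquad\text{and}\qquad p\le\E U_r^S\le p+2\eps .
\]
It follows that $\E|U_r^S-\E[Z\mid\mathcal G]|\le2\eps$ whenever $\mathcal G$ determines $\tau_r^S$ and is determined by $V_r^S$. The same is true for $W$. Taking $\mathcal G=V_r^S$ gives the first part of (a). For the second, take $\mathcal G=(\tau_r^S,\tau_r^W)$ for both sets, and then $\mathcal G=\tau_r^W$ for $W$.

By (a), we may replace $\Delta_r$ in (b) by $U_r^S-U_{r-1}^S$. Its conditional expectation is never positive and has mean at least $-2\eps$, which proves (b). Finally, $\E[U_T^SU_T^W]\ge p$ by the rectangle property, and (a) turns this into (c).
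\end{proof}

Fix a step $r$, and write $\Delta=\Delta_r=\Delta^+-\Delta^-$ for its positive and negative parts. For $v\in S$, consider the following \emph{isolation game}. It starts after step $r$, and one opponent controls all agents except $v$. The opponent wins if $v$ outputs $j$ and exchanges no message with $S$ after step $r$. Let $\varphi_v$ be the probability that an optimal opponent loses. It depends on $S$ and on the history of $v$ up to step $r$.

\begin{claim}\label{cl:isolate}
$\displaystyle\E_{S}\sum_{v\in S}\E[\Delta^-\varphi_v]\le6Rn\delta^2\,\E|\Delta|+O(h\eps)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:isolate}]
Fix $S$, $B$ and $v\in S$. For $s\ge r$, let $F_s$ be the value of the isolation game after step $s$, so that $F_r=1-\varphi_v$. It obeys a recursion like \eqref{eq:value}. Let $I_s$ be the indicator that $v$ and $B$ exchange no message in steps $r+1,\dots,s$.

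The product $I_sF_sU_s^B$ is a supermartingale with respect to $V_s^B$. To see this, condition on $V_{s-1}^B$ and on the messages sent in step $s$ by agents outside $B\cup\{v\}$. Evaluate $F_s$ and $U_s^B$ as if these were the only incoming messages, which changes nothing when $I_s=1$. The two resulting variables depend on the action of $v$ and on the actions of $B$, respectively. So they are independent, and their means are at most $F_{s-1}$ and $U_{s-1}^B$.

Comparing times $r$ and $T$ gives $\E[Z\one_{v\not\sim S\cup B}\mid V_r^B]\le(1-\varphi_v)U_r^B$, that is,
\[
\varphi_vU_r^B\le\big(U_r^B-\E[Z\mid V_r^B]\big)+\E[Z\one_{v\sim S\cup B}\mid V_r^B].
\]
Let $\rho=\Delta^+/X_r\in[0,1]$, with $0/0=0$. This is a function of $\tau_r^W$, hence of $V_r^B$. Multiplying by $\rho$ and using Claim~\ref{cl:same}(a), we get
\[
\E[\Delta^+\varphi_v]=\E[\rho X_r\varphi_v]\le\E[\rho Z\one_{v\sim S\cup B}]+O(\eps).
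\]
Next, let $\varphi_v'$ be $\varphi_v$ evaluated after deleting the messages that $B$ sends to $v$ in step $r$. It is a function of $Y_r^B$, so $|\E[\Delta\varphi_v']|=O(\eps)$ by Claim~\ref{cl:same}(b). Moreover $|\varphi_v-\varphi_v'|\le\one_{v\sim B}$. Since $\Delta^-=\Delta^+-\Delta$, we obtain
\[
\E[\Delta^-\varphi_v]\le\E\big[(\rho Z+|\Delta|)\one_{v\sim S\cup B}\big]+O(\eps).
\]
The weight $\rho Z+|\Delta|$ does not depend on $(S,B)$. Its mean is $\frac32\E|\Delta|$, because $\E[\rho Z]=\E[\rho X_r]=\E\Delta^+$. Sum over $v\in S$ and apply \eqref{eq:count}.
\end{proof}

\begin{claim}\label{cl:fork}
For every $S$, with $c_v=\one_{v\sim S}$,
\[
\E\Delta^2\le2\delta\sum_{v\in S}\E\big[\,|\Delta|c_v+\Delta^-\varphi_v\big]+O(\eps).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:fork}]
Fix $B$ for the moment.

\smallskip\noindent
\emph{1) Two executions.} The \emph{resampled set} $Q$ is $S$ if $r$ is a call step, and $B$ if $r$ is a reply step. Let $Y=Y_r^Q$. Let $\omega$ and $\omega'$ be honest executions that share $Y$ and are conditionally independent given $Y$. Define
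\[
\kappa=\frac{\Delta^-(\omega)\,\Delta^+(\omega')}{\max\{\E[\Delta^-\mid Y],\ \E[\Delta^+\mid Y]\}},
\]
again with $0/0=0$. Then
\begin{equation}\label{eq:marg}
\E[\kappa\mid\omega]\le\Delta^-(\omega)\le1,\qquad\E[\kappa\mid\omega']\le\Delta^+(\omega').
\end{equation}
Also $\E[\kappa\mid Y]$ is the smaller of the two terms in the denominator, so $\E\kappa\ge\E\Delta^+-O(\eps)$ by Claim~\ref{cl:same}(b). Consequently
\begin{equation}\label{eq:gain}
\E\big[\kappa\,(Z(\omega')-Z(\omega))\big]\ge\E[\Delta Z]-O(\eps)=\E\Delta^2-O(\eps).
\end{equation}

\smallskip\noindent
\emph{2) The false past.} Let $D$ be the set of agents of $S$ that call an agent of $B$, in $\omega$ or in $\omega'$, in the round containing step $r$. Let $G$ be the event that, in the first $r$ steps of both executions, no agent of $D$ exchanges a message with an agent of $S$. Define a transcript $\omega^*$ of $r$ steps as follows.
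\begin{itemize}[leftmargin=*]
\item In a reply step, $\omega^*$ is the first $r$ steps of $\omega'$.
\item In a call step, $\omega^*$ is the first $r$ steps of $\omega$, except that in step $r$ the agents of $D$ act as in $\omega'$.
\end{itemize}
On $G$, every agent of $S\setminus D$ has the same history in $\omega^*$ as in the first $r$ steps of $\omega$. In a reply step this is because $B$ answers only its callers. In a call step it is because no agent of $D$ calls an agent of $S$.

For a transcript $\pi$, let $\gamma(\pi)$ be the probability that an honest continuation of its first $r$ steps has $Z=1$ and no further message between $D$ and $S$. We claim that
\begin{equation}\label{eq:swap}
\E[\kappa\one_G\gamma(\omega^*)]\ge\E[\kappa\one_G\gamma(\omega')]-O(\eps).
\end{equation}
There is nothing to prove in a reply step. In a call step, truncate both executions after step $r$. Consider the map that interchanges the two transcripts but leaves the step-$r$ actions of $D$ in place. On $G$ it is an involution that preserves $Y$, $D$ and $G$, and the second component of its image is $\omega^*$.

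This map preserves the probability $\Pr(\omega)\Pr(\omega')/\Pr(Y)$ of the pair. Indeed, on $G$ an agent of $D$ has the same history before step $r$ in both transcripts, so the factors of its step-$r$ actions do not change. All other factors are merely interchanged. In particular, $\omega^*$ has positive probability.

Now let $\widetilde\Delta=U_r^B-X_{r-1}$. It is a function of $Y$ and of the step-$r$ calls from $S$ to $B$, which the map leaves in place. Define $\widetilde\kappa$ as $\kappa$, with $\widetilde\Delta$ instead of $\Delta$. Then $\widetilde\kappa$ is invariant under the map, so $\E[\widetilde\kappa\one_G\gamma(\omega^*)]=\E[\widetilde\kappa\one_G\gamma(\omega')]$. By Lemma~\ref{lem:lip}, applied conditionally on $Y$, and by Claim~\ref{cl:same}(a),
\[
\E|\kappa-\widetilde\kappa|\le2\,\E|\Delta-\widetilde\Delta|=O(\eps).
\]
This proves \eqref{eq:swap}.

\smallskip\noindent
\emph{3) The attack.} The coalition $[n]\setminus S$ behaves honestly for $r$ steps, which produces the first $r$ steps of $\omega$. It then \emph{forks} to each possible $r$-step prefix of $\omega'$ with $\kappa$ times the conditional probability of that prefix given $Y$. By \eqref{eq:marg} these probabilities add up to at most $1$. With the remaining probability it stays honest.

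The coalition has the information to do this. It only has to draw the messages of $\omega'$ that are missing from $Y$. Their law depends only on $\tau_{r-1}^Q$, and $\kappa$ depends in addition only on messages with one endpoint in $W$. All the real messages involved belong to $V_r^S$. After the draw the coalition knows $D$. On $G$, it also knows the true history of each agent of $D$, and the history in $\omega^*$ of each agent outside $S\setminus D$.

After a fork the coalition assumes that $G$ holds and runs $1+|D|$ separate experiments. In the main one, it simulates all agents outside $S\setminus D$, continuing honestly from $\omega^*$, against the real agents of $S\setminus D$. In the others, it plays the isolation game optimally against each real agent $v\in D$. This is where a member may need several calls in one round.

As long as no experiment contains a message between an agent of $D$ and an agent of $S$, every honest agent receives exactly the messages of its own experiment. By the union bound, the fork produces the outcome $j$ with conditional probability at least $\one_G\gamma(\omega^*)-\sum_{v\in D}\varphi_v(\omega)$. Therefore
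\[
p+2\eps\ge U_0^S\ge p-\E[\kappa Z(\omega)]+\E\Big[\kappa\Big(\one_G\gamma(\omega^*)-\sum_{v\in D}\varphi_v(\omega)\Big)\Big].
\]
By the definitions of $G$ and $\gamma$,
\[
\E[\kappa\one_G\gamma(\omega')]\ge\E\Big[\kappa\Big(Z(\omega')-\sum_{v\in D}\big(c_v(\omega)+c_v(\omega')\big)\Big)\Big].
\]
Combining these two inequalities with \eqref{eq:gain} and \eqref{eq:swap}, we obtain
\begin{equation}\label{eq:cost}
\E\Delta^2\le\E\Big[\kappa\sum_{v\in D}\big(c_v(\omega)+c_v(\omega')+\varphi_v(\omega)\big)\Big]+O(\eps).
\end{equation}

\smallskip\noindent
\emph{4) Averaging over $B$.} In a call step, the law of $(\omega,\omega')$ and the quantities $\kappa,c_v,\varphi_v$ do not depend on $B$. Each $v\in S$ calls at most two agents in step $r$ of the two executions, so it lies in $D$ for at most a fraction $2\delta$ of the sets $B$. Average \eqref{eq:cost} over $B$ and then apply \eqref{eq:marg}.

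In a reply step, the calls of the current round are part of $Y$, so either execution alone determines $D$. Applying \eqref{eq:marg} first bounds the expectation in \eqref{eq:cost} by $\E\sum_{v\in D}(|\Delta|c_v+\Delta^-\varphi_v)$. This involves a single execution, in which each $v\in S$ lies in $D$ for at most a fraction $\delta$ of the sets $B$. The claim follows in both cases.
\end{proof}

We now average Claim~\ref{cl:fork} over $S$ and use \eqref{eq:count} and Claim~\ref{cl:isolate}. Since $h^2/n\ge1/400$, we get for every step $r$
\[
\E\Delta_r^2\le20Rn\delta^3\,\E|\Delta_r|+O(\eps h^2/n).
\]
Sum over $r$. The error terms add up to $O(\eps n^{1/3})=o(p)$. By Claim~\ref{cl:same}(c), the left-hand sides add up to $\E X_T^2-p^2\ge(1-o(1))p$. So, for large $n$,
\begin{equation}\label{eq:total}
\frac p2\le20Rn\delta^3\sum_r\E|\Delta_r| .
\end{equation}
To bound the last sum, let $\psi(a,b)=a\ln(a/b)-a+b\ge0$. For $a\le b$ we have $\psi(a,b)\ge(b-a)^2/(2b)$. Since $X_r$ is a martingale,
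\[
\sum_r\E\frac{(\Delta_r^-)^2}{X_{r-1}}\le2\sum_r\E\,\psi(X_r,X_{r-1})=2\,\E[X_T\ln X_T]-2p\ln p\le2p\ln\frac1p .
\]
As $\sum_r\E X_{r-1}=2Rp$, the Cauchy--Schwarz inequality gives
\[
\sum_r\E|\Delta_r|=2\sum_r\E\Delta_r^-\le4p\sqrt{R\ln(1/p)} .
\]
With \eqref{eq:total}, this yields $R^{3/2}=\Omega\big(n^2/(h^3\sqrt{\log n})\big)$, which proves the theorem.
\end{proof}

Theorems~\ref{thm:coop}, \ref{thm:upper}, \ref{thm:peak} and~\ref{thm:rounds} together give Theorem~\ref{thm:main}.

\subsection{Useful probability bounds}

\begin{lemma}[Chernoff bounds]\label{lem:cb}
If $X$ is a sum of independent indicators with $\E X=\mu$, and $0<\eta\le1$, then
\[
\Pr(X\ge(1+\eta)\mu)\le e^{-\eta^2\mu/3},\qquad\Pr(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}.
\]
\end{lemma}

In Finner's inequality \cite{Finner92}, each variable is read by a fixed small set of functions. In the next lemma the value of a variable decides who reads it. The proof uses relative entropy, as in \cite{GLSS15}.

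\begin{lemma}\label{lem:holder}
Let $\xi_1,\dots,\xi_k$ be independent random variables with finite ranges. For $l\ne i$, let $\xi_{li}$ be a function of $\xi_l$ that may take a special value \emph{blank}, and let $\xi_{ii}=\xi_i$. Suppose that, for each $l$, at most $s$ of the $\xi_{li}$ with $i\ne l$ are ever non-blank together. Let $f_i\ge0$ be a function of $M_i=(\xi_{1i},\dots,\xi_{ki})$ with $\E f_i\le1$. Then
\[
\E\prod_if_i^{1/(6s+1)}\le1 .
\]
\end{lemma}

\begin{proof}
Write $\KL$ for relative entropy, so that $\KL(\nu\|\mu)=\sum_x\psi(\nu(x),\mu(x))$ with $\psi(a,b)=a\ln(a/b)-a+b$. The function $\psi$ is nonnegative, and it is subadditive by the log-sum inequality. For $a,b\le1/2$ we have $\psi(1-a,1-b)\le\psi(a,b)$. Indeed, as functions of $a$, both sides vanish with their first derivatives at $a=b$, and their second derivatives satisfy $1/(1-a)\le1/a$.

First consider one variable $\xi_l$, with law $\mu$. Let $\nu$ be another law on the support of $\mu$, and put $d=\KL(\nu\|\mu)$. Let $d_i\le d$ be the relative entropy between the two induced laws of $\xi_{li}$. We show that
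\begin{equation}\label{eq:single}
\sum_id_i\le(6s+1)\,d .
\end{equation}
For $i\ne l$, let $E_i$ be the event that $\xi_{li}$ is non-blank. Each point lies in at most $s$ of these events. So at most $4s$ indices have $\mu(E_i)>1/2$ or $\nu(E_i)>1/2$. Together with $i=l$, they contribute at most $(4s+1)d$. For every other index, the properties of $\psi$ give
\[
d_i\le\sum_{x\in E_i}\psi(\nu(x),\mu(x))+\psi\big(1-\nu(E_i),1-\mu(E_i)\big)\le2\sum_{x\in E_i}\psi(\nu(x),\mu(x)).
\]
These indices contribute at most $2sd$, which proves \eqref{eq:single}.

Now let $\mu$ be the joint law of the $\xi_l$, and let $\nu$ be any law on its support. By the chain rule and the convexity of relative entropy,
\[
\KL\big(\nu(M_i)\,\|\,\mu(M_i)\big)\le\sum_l\E_\nu\,\KL\big(\nu(\xi_{li}\mid\xi_1,\dots,\xi_{l-1})\,\|\,\mu(\xi_{li})\big).
\]
Summing over $i$, and using \eqref{eq:single} and the chain rule again, we get
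\[
\sum_i\KL\big(\nu(M_i)\,\|\,\mu(M_i)\big)\le(6s+1)\,\KL(\nu\|\mu).
\]
Finally, let $\Lambda$ be the expectation in the statement, which we may assume positive. Take $\nu=\Lambda^{-1}\mu\prod_if_i^{1/(6s+1)}$. Since $\E_\mu f_i\le1$, Jensen's inequality gives $\E_\nu\ln f_i\le\KL(\nu(M_i)\|\mu(M_i))$. Hence
\[
\ln\Lambda=\frac1{6s+1}\sum_i\E_\nu\ln f_i-\KL(\nu\|\mu)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lip}
For bounded random variables $a,b\ge0$, define on two independent samples $\omega,\omega'$
\[
\kappa(a,b)=\frac{a(\omega)\,b(\omega')}{\max\{\E a,\E b\}},\qquad\text{with }0/0=0.
\]
Then $\E|\kappa(a,b)-\kappa(a',b')|\le2\,\E|a-a'|+2\,\E|b-b'|$.
\end{lemma}

\begin{proof}
By symmetry and the triangle inequality we may take $b=b'$, with $\E b>0$. Let $M=\max\{\E a,\E b\}$ and $M'=\max\{\E a',\E b\}$, and assume $M\le M'$. The left-hand side is at most
\[
\frac{\E b}{M'}\,\E|a-a'|+\frac{\E a\,\E b}{MM'}\,(M'-M)\le2\,\E|a-a'| .\qedhere
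\]
\end{proof}

\section{Conclusions}

Against centralized coalitions, sparse communication keeps much of the resilience of an all-to-all exchange, but not all of it. The number of messages that can be sent at the same time puts a limit on the tolerable coalition size, however long the protocol runs. In the \gossip\ model, up to polylogarithmic factors, fair leader election needs $\sqrt n$ honest agents to be possible and $n^{2/3}$ to take polylogarithmic time. In between it takes $n^{4/3}/h^2$ rounds.

Three questions remain open. The first is to close the logarithmic gaps, in particular the window between $\sqrt n/20$ and $A\sqrt n\ln n$ honest agents. The second is whether the lower bounds persist when the members of a coalition must themselves communicate by gossip. The third is how the thresholds move when every agent has polylogarithmic memory and can answer only a few calls per round.

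\end{document}
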